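# Stochastic Modified Equations for Nonsmooth Stochastic ADMM: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic ADMM is used mostly with nonsmooth regularizers, while its stochastic modified equation (SME) was derived for smooth ones. We determine for which convex Lipschitz regularizers the SME, read as a stochastic differential inclusion, reproduces the fluctuations of the algorithm locally uniformly in the data. The answer is a geometric condition that we call rigidity. It is sufficient for the standard, linearized, gradient-based and relaxed schemes, without strict complementarity, strong convexity or nondegenerate noise. For an invertible constraint matrix it is also necessary: if it fails, no model that sees only the mean and covariance of the gradient can be correct. The generalized lasso, overlapping group lasso, isotropic total variation and nuclear norm are rigid. The sum of the nuclear norm and the $\ell_1$ norm is not.

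## 1 Introduction

Large learning problems are usually solved by methods that read one sample at a time. When a structured penalty is present, the alternating direction method of multipliers (ADMM) lets the loss and the penalty be handled separately. The problem is

$$\min_{x\in\mathbb R^d}\ V(x):=f(x)+g(Ax),\qquad f(x)=\mathbb E f(x,\xi),$$

with $A\in\mathbb R^{m\times d}$ and convex $f,g$. For a penalty parameter $\rho=1/\epsilon$ and i.i.d. samples $\xi_k$, the **stochastic ADMM (sADMM)** is

$$\begin{aligned}
x_{k+1}&=\arg\min_x\big\{f(x,\xi_{k+1})+\tfrac1{2\epsilon}|Ax-z_k+\epsilon\lambda_k|^2\big\},\\
z_{k+1}&=\arg\min_z\big\{g(z)+\tfrac1{2\epsilon}|Ax_{k+1}-z+\epsilon\lambda_k|^2\big\},\\
\lambda_{k+1}&=\lambda_k+(Ax_{k+1}-z_{k+1})/\epsilon .
\end{aligned}$$

Zhou, Yuan, Li and Sun (2020) proposed a small-noise differential equation to describe the fluctuations of these iterates. Their proof needs a smooth $g$. On the strength of experiments with the $\ell_1$ norm, they asked for an extension to nonsmooth regularizers through stochastic differential inclusions. This paper identifies the regularizers for which that model is correct.

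### 1.1 Variants of Stochastic ADMM

We work with their **general stochastic ADMM (G-sADMM)**. It has a relaxation parameter $\alpha\in(0,2)$, a proximal weight $c\ge0$ and linearization parameters $\omega,\omega_1\in[0,1]$. Put

$$r_k=Ax_k-z_k,\qquad M=cI+(1-\omega)A^\top A,$$
$$F_k=\omega_1f'(x_k,\xi_{k+1})+(1-\omega_1)f'(x_{k+1},\xi_{k+1}).$$

Written through its optimality conditions, the scheme is

$$\begin{aligned}
M(x_{k+1}-x_k)&=-\epsilon(F_k+A^\top\lambda_k)-A^\top r_k,\\
z_{k+1}-z_k+\epsilon(\lambda_{k+1}-\lambda_k)&=\alpha\big(r_k+A(x_{k+1}-x_k)\big),\qquad \lambda_{k+1}\in\partial g(z_{k+1}).
\end{aligned}\tag{1}$$

We start from $z_0=Ax_0$ and $\lambda_0\in\partial g(z_0)$. The sADMM is the case $\alpha=1$, $c=\omega=\omega_1=0$. Taking $\omega=1$ gives the linearized ($\omega_1=0$) and gradient-based ($\omega_1=1$) schemes.

### 1.2 Main Results

Let $\sigma(x)$ be the symmetric square root of the covariance of $f'(x,\xi)$. The SME is

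$$\widehat M\,dX_t\in-\partial V(X_t)\,dt+\sqrt\epsilon\,\sigma(X_t)\,dW_t,\qquad X_0=x_0,\tag{2}$$

where $\widehat M=cI+(1/\alpha-\omega)A^\top A$.

The noise accumulated in $N$ steps has size $\epsilon\sqrt N$. The noiseless flow already approximates $x_N$ to that order (Proposition 7). So (2) captures the fluctuations when its error is $o(\epsilon\sqrt N)$, which means $o(\sqrt\epsilon)$ on a fixed time interval.

We prove this accuracy for *rigid* regularizers. Roughly, $g$ is rigid if, along every short segment on which it is almost affine, its cross-section at scale $\epsilon$ changes only by translation. For invertible $A$ we prove the converse.

### 1.3 Review and Related Work

*Stochastic ADMM and continuous models.* Online and stochastic ADMM go back to Wang and Banerjee (2012) and Ouyang et al. (2013). Deterministic continuous limits are due to França et al. (2018) in the smooth case and Yuan et al. (2019) in the nonsmooth case. Zhou et al. (2020) and Li (2024) adapted the SME method of Li, Tai and E (2017) to ADMM and stated weak order one for smooth $g$. Such a bound does not by itself identify the variance, which is also of order $\epsilon$.

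*Nonsmooth stochastic approximation.* Duchi and Ruan (2018) and Majewski et al. (2018) compare stochastic methods with deterministic inclusions. Davis, Drusvyatskiy and Jiang (2023) prove asymptotic normality of averaged iterates near an active manifold, which in nonlinear programming requires strict complementarity. Zhang and Xie (2026) show that the scaled steady state of a contractive recursion is unchanged when its noise is replaced by Gaussian noise. Their mean field is Lipschitz, whereas $\partial g$ jumps. Like them, we couple the noise in blocks, an idea found in Berkes and Philipp (1979).

*Noise-induced drift.* Noise across a smooth valley of varying shape produces a drift along it (Katzenberger, 1991; Li, Wang and Arora, 2022). That drift is determined by the covariance. Our obstruction is its nonsmooth counterpart, which is not.

### 1.4 Contributions

- We give a necessary and sufficient condition for the SME to be accurate, among all convex Lipschitz regularizers with invertible $A$.
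- We prove sufficiency for general $A$ and all stable schemes (1). It holds for whole paths, through all changes of the active set.
- We verify the condition for the common convex penalties and show that the sparse plus low-rank penalty violates it.

### 1.5 Notations and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for moment norms, and $\operatorname{ri}$ for relative interior.

**Assumption I.** The function $g:\mathbb R^m\to\mathbb R$ is convex and Lipschitz. Each $f(\cdot,\xi)$ is convex and differentiable. The mean gradient $f'$ is bounded and uniformly continuous.

**Assumption II.** The centered noise $\zeta(x,\xi)=f'(x,\xi)-f'(x)$ is bounded by $K(\xi)$ and is $K(\xi)$-Lipschitz in $x$, where $\mathbb EK^8<\infty$.

**Assumption III.** The matrices $M$ and $\widehat M$ are positive definite, and $J=(1-\alpha)(I-AM^{-1}A^\top)$ has spectral radius less than one.

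The matrix $J$ propagates the residual, as in Zhou et al. (2020). Assumption III holds for every $\alpha\in(0,2)$ under the usual conditions $M\succ0$ and $cI\succeq\omega A^\top A$.

## 2 Diffusion Approximation to Nonsmooth Stochastic ADMM

We express local uniformity in the data through sequences.

**Definition 1 (faithful SME).** A *test sequence* consists of:

- step sizes $\epsilon_n\to0$ and integers $N_n\to\infty$ with $N_n\epsilon_n$ bounded;
- bounded starting points;
- mean losses $f_n$ whose gradients have a common bound and a common modulus of continuity.

The noise $\zeta$ is fixed, and Assumptions I and II hold for each $n$. The SME is *faithful* for a scheme if, for every noise and every test sequence,

$$\mathcal W_n:=\inf_{\text{couplings}}\Big(\mathbb E\max_{k\le N_n}|x_k-X_{k\epsilon_n}|^2\Big)^{1/2}=o\big(\epsilon_n\sqrt{N_n}\big).$$

**Definition 2 (rigidity).** Let $\epsilon_n\to0$, $\ell_n\in\mathbb R$ and $a_n,h_n\in\operatorname{ran}A$. Suppose that $a_n$ is bounded, $|h_n|/\epsilon_n\to\infty$ and $|h_n|=O(\sqrt{\epsilon_n})$. If

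$$G_n(y,s)=\frac{g(a_n+sh_n+\epsilon_ny)-g(a_n)-s\ell_n}{\epsilon_n}\tag{3}$$

has a finite limit $G(y,s)$ on $\mathbb R^m\times(-1,1)$, we call $G$ a *zoom* and the functions $G(\cdot,s)$ its *slices*. The pair $(g,A)$ is *rigid* if every zoom satisfies

$$G(y+w(s),s)=G(y,0)+\beta(s)\quad\text{for all }y,s,\tag{4}$$

for some $w(s)\in\operatorname{ran}A$ and $\beta(s)\in\mathbb R$.

For invertible $A$, rigidity is a property of $g$ alone.

**Theorem 1 (criterion for sADMM).** *Let $g$ be convex and Lipschitz and let $A$ be invertible. The following are equivalent.*

*(a) $g$ is rigid.*

*(b) The SME is faithful for every scheme (1) satisfying Assumption III.*

*(c) The SME is faithful for the sADMM.*

*(d) For every test sequence and any two centered, finitely supported, additive noises with equal covariance, the two laws of the sADMM iterate $x_{N_n}$ are at Wasserstein-1 distance $o(\epsilon_n\sqrt{N_n})$.*

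*Sketch of proof.* Apart from Theorem 2 below, the content is (d)$\Rightarrow$(a). If (4) fails, the force along the segment is a non-affine function of the transverse multiplier. For a suitable step size the multiplier copies the noise, so a two-point noise changes the mean force. A noise with the same variance, carried by rare large jumps, leaves the mean force almost unchanged.

**Theorem 2 (SME for G-sADMM).** *Let $A$ be arbitrary and let Assumptions I–III hold. If $(g,A)$ is rigid, then the SME is faithful for the scheme (1).*

*Sketch of proof.* Monotonicity of $\partial g$ lets the squared distance between algorithm and SME grow by $O(\epsilon^2)$ per step, and we need $o(\epsilon^2)$. Rigidity shows that, after one shift of size $O(\epsilon)$, monotonicity holds almost exactly between all subgradients met during a long block. We pay for the shift once per block. A separate energy estimate controls the rare blocks on which the shift is large.

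Complete proofs are in Appendix B.

**Corollary 3.** *In the setting of Theorem 2, fix the loss, the starting point, $T>0$ and a Lipschitz function $\varphi$. Uniformly in $k\le T/\epsilon$,*

$$|\mathbb E\varphi(x_k)-\mathbb E\varphi(X_{k\epsilon})|+|\operatorname{std}\varphi(x_k)-\operatorname{std}\varphi(X_{k\epsilon})|=o(\sqrt\epsilon).$$

*The same holds for $z_k$ and $AX_{k\epsilon}$.*

Indeed, both differences are at most a constant times $\mathcal W_n$, and $\|r_k\|_{L^2}=O(\epsilon)$ by Proposition 6.

**Theorem 4 (rigid regularizers).** *The pair $(g,A)$ is rigid in each of the following cases.*

*(i) $A$ is arbitrary and*
$$g(z)=g_0(z)+\max_jl_j(z)+\sum_i\|B_iz-b_i\|_{p_i}.$$
*Here $g_0$ is convex, Lipschitz and $C^1$, the $l_j$ are affine, $1<p_i<\infty$, and the index sets are finite.*

*(ii) $A$ is onto and $g(Z)=\sum_i\varpi_i\varsigma_i(Z)$. Here $\varsigma_1\ge\varsigma_2\ge\cdots$ are the singular values of the matrix $Z$, and $\varpi_1\ge\varpi_2\ge\cdots\ge0$.*

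Part (i) covers the generalized lasso, the sparse and overlapping group lasso, and isotropic total variation. Part (ii) covers the nuclear, spectral and Ky Fan norms.

**Remark 1.** The proof of necessity uses starting points that depend on $n$, and smooth losses whose gradients converge uniformly to a constant. Theorem 1 therefore characterizes locally uniform accuracy. It does not say that the SME of a non-rigid $g$ fails for every individual loss.

**Remark 2.** Losses with unbounded gradients, such as least squares, are covered in probability. Suppose $f'(\cdot,\xi)$ is $K(\xi)$-Lipschitz and $|f'(0,\xi)|\le K(\xi)$. Infimal convolution of $f(\cdot,\xi)$ with $(1+R)K(\xi)|\cdot|$ leaves it unchanged on the ball of radius $R$ and enforces Assumptions I and II. For large $R$, both processes stay in that ball with probability tending to one.

## 3 Examples

In this section $A=I$ and the scheme is the sADMM.

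**Example 1: a maximum of smooth functions.** Let $g(u,v)=\max(|u|,|v|^p)$, with $|v|^p$ continued by its tangents for $|v|>1$. Then $g$ is rigid exactly when $p=1$ or $p>2$.

The case $p=1$ is in Theorem 4. For $1<p\le2$, take $a_n=0$, $\ell_n=0$ and $h_n=(0,\epsilon_n^{1/p})$. The zoom is $\max(|y_1|,|s|^p)$, which violates (4).

For $p>2$ we have $|h_n|=o(\epsilon_n^{1/p})$. Along a subsequence, $|v|^p/\epsilon_n$ therefore has the same limit $b\in[0,\infty]$ at all points $a_n+sh_n$. If $b<\infty$, each slice is, up to a constant, $\pm y_1$ or a translate of $\max(|y_1|,b)$. If $b=\infty$, each slice is a maximum of at most two affine functions. All slices have the same set of slopes (Lemma 5), so (4) holds.

The failure at $p=2$ can be seen directly. Take $f=0$, noise $(\zeta,0)$ with $|\zeta|\le1/2$, and $z_0=(0,v_0)$ with $0<v_0^2\le\epsilon/4$. By induction, $|u_k|\le v_k^2\le v_0^2$. The multiplier is then $(l_k,\,2(1-|l_k|)v_k)$, and

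$$v_k=\frac{v_{k-1}}{1+2\epsilon(1-|l_k|)},\qquad |l_k+\zeta(\xi_k)|\le\frac{2v_0^2}{\epsilon}.$$

When $v_0$ is a small multiple of $\sqrt\epsilon$, the relaxation rate is close to $2(1-\mathbb E|\zeta|)$. The variance does not determine this number.

**Example 2: sparse plus low rank.** On $2\times2$ matrices, let $g(Z)=\|Z\|_*+\vartheta\sum_{ij}|Z_{ij}|$ with $\vartheta>0$. With $E_{ij}$ the matrix units, take

$$h_n=\sqrt{\epsilon_n}(E_{12}+E_{21}),\qquad a_n=E_{11}+2h_n,\qquad \ell_n=2\vartheta\sqrt{\epsilon_n}.$$

Use $\|Z\|_*^2=|Z|^2+2|\det Z|$. Up to a linear function of $y$ and a function of $s$, the zoom is

$$|y_{22}-(2+s)^2|+\vartheta|y_{22}|.$$

The distance between its two kinks depends on $s$. So $g$ is not rigid, although both summands are. Since $|h_n|\asymp\sqrt{\epsilon_n}$, Appendix B.3 gives an error of order $\sqrt\epsilon$ after order $1/\epsilon$ steps.

**Example 3: a group at its threshold.** Let $g(x)=|x|$, $f(x)=\sqrt{1+|x|^2}-x_{(1)}$ and $x_0=0$, with additive noise of covariance $2I$. Strict complementarity fails at the minimizer $0$.

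The SME has invariant density proportional to $e^{-V/\epsilon}$. For $x=(\sqrt\epsilon\,t,\epsilon^{3/4}v)$, the convex functions $(V-1)/\epsilon$ tend to $t^2/2+|v|^2/(2t)$ when $t>0$, and to $+\infty$ when $t<0$. The limit is coercive, so we may integrate out $v$. This gives the density

$$\text{const}\cdot t^{(d-1)/2}e^{-t^2/2},\qquad t>0.$$

Since $f$ is strongly convex near $0$, synchronous solutions of (2) contract there. Let $\epsilon\to0$ and then $T\to\infty$. By Theorem 2, the first coordinate of $\epsilon^{-1/2}x_{\lfloor T/\epsilon\rfloor}$ approaches this chi law, with $(d+1)/2$ degrees of freedom, whatever the law of the noise.

## 4 Conclusion

The SME captures the fluctuations of stochastic ADMM for the usual nonsmooth penalties, including in degenerate situations where they are not Gaussian. For invertible $A$ it has exactly one way to fail: a cross-section of $g$ changes shape along an almost flat segment. The algorithm then responds to more than the covariance of the noise.

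## 5 Future Work

Our proof uses compactness and gives no rate. Rates for the group and nuclear norms would be useful. We have not proved necessity for rectangular $A$, and we have not treated hard constraints, for which the multipliers are unbounded.

## References

- Araki, H. and Yamagami, S. (1981). An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- Berkes, I. and Philipp, W. (1979). Approximation theorems for independent and weakly dependent random vectors. *Ann. Probab.* 7.
- Cépa, E. (1995). Équations différentielles stochastiques multivoques. *Séminaire de Probabilités XXIX*.
- Davis, D., Drusvyatskiy, D. and Jiang, L. (2023). Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632.
- Duchi, J. and Ruan, F. (2018). Stochastic methods for composite and weakly convex optimization problems. arXiv:1703.08570.
- França, G., Robinson, D. and Vidal, R. (2018). ADMM and accelerated ADMM as continuous dynamical systems. *ICML*.
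- Garrido, J. G., Pérez-Aros, P. and Staudigl, M. (2026). Stochastic differential inclusions driven by maximal monotone operators with empty interiors. arXiv:2602.23145.
- Katzenberger, G. (1991). Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19.
- Li, C. J. (2024). A general continuous-time formulation of stochastic ADMM and its variants. arXiv:2404.14358.
- Li, C.-K. and Li, R.-C. (2005). A note on eigenvalues of perturbed Hermitian matrices. *Linear Algebra Appl.* 395.
- Li, Q., Tai, C. and E, W. (2017). Stochastic modified equations and adaptive stochastic gradient algorithms. *ICML*.
- Li, Z., Wang, T. and Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Majewski, S., Miasojedow, B. and Moulines, E. (2018). Analysis of nonsmooth stochastic approximation: the differential inclusion approach. arXiv:1805.01916.
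- Ouyang, H., He, N., Tran, L. and Gray, A. (2013). Stochastic alternating direction method of multipliers. *ICML*.
- Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.
- Savaré, G. (1996). Weak solutions and maximal regularity for abstract evolution inequalities. *Adv. Math. Sci. Appl.* 6.
- Wang, H. and Banerjee, A. (2012). Online alternating direction method. *ICML*.
- Yuan, H., Zhou, Y., Li, C. J. and Sun, Q. (2019). Differential inclusions for modeling nonsmooth ADMM variants: a continuous limit theory. *ICML*.
- Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.
- Zhou, X., Yuan, H., Li, C. J. and Sun, Q. (2020). Stochastic modified equations for continuous limit of stochastic ADMM. arXiv:2003.03532.

# Appendix

## A Stochastic Inclusions, Gaussian Coupling and Zooms

**Well-posedness.** Araki and Yamagami (1981) proved that $S\mapsto(S^*S)^{1/2}$ is $\sqrt2$-Lipschitz in Hilbert–Schmidt norm. Apply this to the operators $v\mapsto\langle v,\zeta(x,\cdot)\rangle$ from $\mathbb R^d$ to $L^2$. It follows that the bounded function $\sigma$ is Lipschitz.

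An inclusion with an everywhere defined maximal monotone operator and Lipschitz diffusion has a unique strong solution (Cépa, 1995; see also Garrido et al., 2026, Theorem 3.2). This applies to (2) in the variable $\widehat M^{1/2}x$. Since $V$ is Lipschitz, the drift is absolutely continuous, with density in $-\partial V(X_t)$ for almost every $t$.

**A uniform central limit theorem.** Given $C,\eta>0$, there is an integer $b$ with the following property. Any sum of $b$ centered i.i.d. vectors in $\mathbb R^d$, each with fourth moment at most $C$, can be coupled to a centered Gaussian of the same covariance with mean square error at most $\eta b$.

To see this, take a sequence of counterexamples with $b\to\infty$ and convergent covariances. Lyapunov's theorem gives weak convergence of the normalized sums. Their second moments also converge, so they converge in Wasserstein-2 distance, a contradiction.

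**Zooms.** The functions (3) are jointly convex and uniformly Lipschitz in $y$. Their convergence is therefore locally uniform, and every pointwise bounded sequence has a convergent subsequence (Rockafellar, 1970, §10). For a zoom $G$, put

$$\psi(s,p)=\inf_y\{G(y,s)-\langle p,y\rangle\}.$$

This function is convex in $s$ and concave in $p$.

**Lemma 5.** *The set of slopes $\mathcal P=\{p:\psi(s,p)>-\infty\}$ is nonempty, bounded, convex and independent of $s$. Moreover,*

$$G(y,s)=\sup_{p\in\operatorname{ri}\mathcal P}\{\langle p,y\rangle+\psi(s,p)\}.\tag{5}$$

*Proof.* The convex function $\psi(\cdot,p)$ is never $+\infty$ on $(-1,1)$. If it equals $-\infty$ at one point, it does so everywhere. The other claims follow from biconjugation of the convex Lipschitz function $G(\cdot,s)$ (Rockafellar, 1970, §12). ∎

## B Proof of Main Theorems

In B.1 and B.2 we fix a noise and a test sequence, usually omit $n$, and consider times $k\le2N$. Constants $C$ do not depend on $n$ or $k$.

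### B.1 Reduction to subgradient walks

**Proposition 6.** *Put $\zeta_k=\zeta(x_k,\xi_{k+1})$ and*
$$p_k=\omega_1f'(x_k)+(1-\omega_1)f'(x_{k+1})+A^\top\lambda_k .$$
*Define $y_0=x_0/\epsilon$ and $\widehat M(y_{k+1}-y_k)=-p_k-\zeta_k$. Then $\|r_k\|_{L^8}\le C\epsilon$ and $\|x_k/\epsilon-y_k\|_{L^4}\le C$.*

*Proof.* From (1),

$$r_{k+1}=Jr_k-\epsilon(1-\alpha)AM^{-1}(F_k+A^\top\lambda_k)+\epsilon(\lambda_{k+1}-\lambda_k).$$

The multipliers are bounded because $g$ is Lipschitz, and $F_k$ is bounded in $L^8$. By Assumption III, $r_k$ is $O(\epsilon)$ in $L^8$, and then so is $x_{k+1}-x_k$. The two equations in (1) also give the exact identity

$$\widehat M(x_{k+1}-x_k)=-\epsilon(F_k+A^\top\lambda_k)+\alpha^{-1}A^\top\big[(r_{k+1}-\epsilon\lambda_{k+1})-(r_k-\epsilon\lambda_k)\big].$$

The last term telescopes. Also,

$$|F_k+A^\top\lambda_k-p_k-\zeta_k|\le K(\xi_{k+1})|x_{k+1}-x_k|,$$

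which is $O(\epsilon)$ in $L^4$. Sum over $k$ and use $N\epsilon\le C$. ∎

From now on we use the variable $\widehat M^{1/2}x$, transforming $f,\zeta,\sigma$ and $A$ accordingly. This keeps the range of $A$ and lets us take $\widehat M=I$ in (2) and in the recursion for $y_k$. Put $H(y)=V(\epsilon y)/\epsilon$ and

$$D_R(y)=\operatorname{conv}\big\{f'(\epsilon y')+A^\top\lambda:\ |y'-y|\le R,\ \lambda\in\partial g(\epsilon z'),\ |z'-Ay|\le R\big\}.$$

These sets are compact and uniformly bounded, and $D_R$ has closed graph. Since $f$ and $g$ are convex and Lipschitz,

$$H(u)\ge H(y)+\langle p,u-y\rangle-CR\qquad\text{for all }u\text{ and all }p\in D_R(y).\tag{6}$$

Adding two such inequalities gives

$$\langle y-Y,p-P\rangle\ge-C(R+R')\qquad\text{for }p\in D_R(y),\ P\in D_{R'}(Y).\tag{7}$$

A *walk* is an adapted sequence that starts at $x_0/\epsilon$ and satisfies

$$y_{k+1}=y_k-p_k-\zeta_k,\qquad p_k\in D_{R_k}(y_k),\qquad \|R_k\|_{L^4}+\|\zeta_k\|_{L^4}\le C,$$

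where $\zeta_k$ has mean zero given the past at time $k$. We use three walks.

- The sequence $y_k$ of Proposition 6.
- The rescaled SME $Y_t=X_{\epsilon t}/\epsilon$ at integer times. Its drift $P_k$ is an average of subgradients over $[k,k+1]$, so we may take $R_k=C\sup_{k\le t\le k+1}|Y_t-Y_k|$. Its noise is $Z_k=\int_k^{k+1}\sigma(\epsilon Y_t)\,d\widetilde W_t$, where $\widetilde W_t=-\epsilon^{-1/2}W_{\epsilon t}$.
- The deterministic walk $\bar y_k$ obtained in the same way with $\sigma=0$.

The next proof tests a variational inequality at shifted times, in the spirit of the regularity theory of gradient flows (Savaré, 1996).

**Proposition 7.** *For any walk, $v_k=y_k-\bar y_k$ satisfies $\mathbb E|v_k|^2\le Ck$. For $1\le B\le N$,*

$$\sum_{k<N}\mathbb E|v_{k+B}-v_k|^2\le C(NB+B^3).$$

*Proof.* The first bound follows by expanding $|v_{k+1}|^2$ and using (7).

Let $l=k+B$. If $u$ is known at time $k$, expanding squares and using (6) gives

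$$\mathbb E|y_l-u|^2-\mathbb E|y_k-u|^2\le2\sum_{j=k}^{l-1}\mathbb E[H(u)-H(y_j)]+CB.$$

For $\bar y$ this holds without expectations for every $u$, and hence for any random $u$. Apply it to $y$ with $u=y_k$ and $u=\bar y_l$, and to $\bar y$ with $u=\bar y_k$ and $u=y_l$. With $\phi_j=\mathbb EH(y_j)+H(\bar y_j)$, the four inequalities add up to

$$\mathbb E|v_l-v_k|^2+\mathbb E|v_l|^2-\mathbb E|v_k|^2\le2\sum_{i=0}^{B-1}(\phi_k+\phi_{k+B}-2\phi_{k+i})+CB.$$

Now sum over $k<N$. Since $|\phi_{j+1}-\phi_j|\le C$,

$$\sum_{k<N}(\phi_k+\phi_{k+B}-2\phi_{k+i})=(B-2i)(\phi_N-\phi_0)+O(B^2).$$

We have $\sum_{i<B}(B-2i)=B$ and $|\phi_N-\phi_0|\le CN$. Finally,

$$\sum_{k<N}\big(\mathbb E|v_k|^2-\mathbb E|v_{k+B}|^2\big)\le\sum_{k<B}\mathbb E|v_k|^2\le CB^2.\qquad∎$$

### B.2 Rigidity is sufficient

For integers $R\ge1$, define the size of the shift needed to restore monotonicity:

$$S_R(y,Y)=\inf\big\{|v|:\ \langle y-Y+v,p-P\rangle>-1/R\ \text{ for all }p\in D_R(y),\ P\in D_R(Y)\big\}.$$

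It is at most $|y-Y|$. It is upper semicontinuous, because the set of $(y,Y)$ for which a given $v$ works is open. The next proposition is the only place where rigidity is used.

**Proposition 8.** *Let $(g,A)$ be rigid. Let $y^n,Y^n$ be points with $\epsilon_ny^n$ and $\sqrt{\epsilon_n}(y^n-Y^n)$ bounded. Then, along a subsequence,*
$$\sup_R\ \limsup_n\ S_R(y^n,Y^n)<\infty.$$

*Proof.* We find one vector $v$ that works for every $R$. By linearity it suffices to consider the generators of $D_R$.

The gradients of $f_n$ contribute at least $-o(1)$ for any fixed $v$. Indeed, $f_n'$ is monotone, and its two values differ by $o(1)$ by equicontinuity.

For the part coming from $g$, put $a_n=\epsilon_nA(y^n+Y^n)/2$ and $h_n=\epsilon_nA(y^n-Y^n)/2$. It suffices to find $\tilde w\in\operatorname{ran}A$ such that

$$\liminf_n\ \langle h_n/\epsilon_n+\tilde w,\ \lambda_n-\lambda_n'\rangle\ge0\tag{8}$$

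whenever $\lambda_n\in\partial g(a_n+h_n+O(\epsilon_n))$ and $\lambda_n'\in\partial g(a_n-h_n+O(\epsilon_n))$. We then choose $v$ with $Av=2\tilde w$. Let

$$\Gamma_n=[g(a_n+h_n)+g(a_n-h_n)-2g(a_n)]/\epsilon_n\ge0.$$

Along a subsequence, one of three cases occurs.

*Case 1: $h_n/\epsilon_n$ converges.* Take $\tilde w$ to be minus the limit.

*Case 2: $\Gamma_n\to\infty$.* The subgradient inequality gives $\langle h_n,\lambda_n-\lambda_n'\rangle\ge\epsilon_n\Gamma_n-O(\epsilon_n)$. Take $\tilde w=0$.

*Case 3: $|h_n|/\epsilon_n\to\infty$ and $\Gamma_n$ is bounded.* Take $\ell_n=g(a_n+h_n)-g(a_n)$ in (3). The convex function $G_n(0,\cdot)$ has values $\Gamma_n,0,0$ at $-1,0,1$, so it is uniformly bounded on $[-1,1]$. A subsequence of $G_n$ therefore converges to a zoom.

Put $\tilde w=2w(1/2)$ and $d_n=h_n+\epsilon_n\tilde w$. By (4), uniformly for bounded $u$,

$$2\big[g(a_n+\epsilon_nu+d_n/2)-g(a_n+\epsilon_nu)\big]=\ell_n+2\epsilon_n\beta(1/2)+o(\epsilon_n).$$

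The left side is the chord slope over $[0,1/2]$ of the convex function $t\mapsto g(a_n+\epsilon_nu+td_n)$. For one bounded choice of $u$, the number $\langle d_n,\lambda_n\rangle$ is a slope of this function at $t=1$, so it is at least the chord slope. For another, $\langle d_n,\lambda_n'\rangle$ is a slope at $t=-1$, so it is at most the chord slope. Subtracting gives (8). ∎

**Proof of Theorem 2.** Pass to a subsequence along which $\mathcal W_n^2/(\epsilon^2N)$ tends to its upper limit. Fix $\eta>0$, and take $b$ from the uniform central limit theorem.

*Step 1: the coupling.* For each multiple $k$ of $b$, couple $\xi_{k+1},\dots,\xi_{k+b}$ with the increments of $\widetilde W$ on $[k,k+b]$ so that

$$\mathbb E\Big|\sum_{j=k}^{k+b-1}\zeta(\epsilon\bar y_k,\xi_{j+1})-\sigma(\epsilon\bar y_k)(\widetilde W_{k+b}-\widetilde W_k)\Big|^2\le\eta b.$$

Since $\bar y$ is deterministic, the blocks can be taken independent. Put

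$$e_k=y_k-Y_k,\qquad \Pi_k=\sum_{j<k}(p_j-P_j),\qquad U_k=\sum_{j<k}(\zeta_j-Z_j),$$

so that $e=-\Pi-U$. Along multiples of $b$, the sequence $e$ is adapted to the block filtration. There $U$ is a martingale whose increments have conditional second moment at most $Cb$.

By Propositions 6 and 7, freezing the noise at $\epsilon\bar y_k$ causes a mean square error of at most $Cb\epsilon^2(N+b^2)=o(1)$ per block. Hence, for large $n$,

$$\mathbb E|U_{k+b}-U_k|^2\le2\eta b.\tag{9}$$

For $k<l$, square the identity $e_l+(\Pi_l-\Pi_k)=e_k-(U_l-U_k)$. This gives

$$|e_l|^2-|e_k|^2=Q_{k,l}+|U_l-U_k|^2-2\langle e_k,U_l-U_k\rangle,\tag{10}$$

where

$$Q_{k,l}=-2\langle e_l,\Pi_l-\Pi_k\rangle-|\Pi_l-\Pi_k|^2 .$$

*Step 2: a second-moment bound.* Let $\mathcal I$ be the set of multiples of $b$ in $[0,N)$. Let $B$ be a multiple of $b$ with $B^2\le N$. We claim that

$$\sum_{k\in\mathcal I}\mathbb E(Q^+_{k,k+B})^2\le C_bB^2N,\tag{11}$$

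where $C_b$ does not depend on $B$.

On a short block,

$$Q_{j,j+b}\le\sum_{i=j}^{j+b-1}\big(-2\langle e_i,p_i-P_i\rangle+C|e_{j+b}-e_i|\big),$$

so (7) gives $\|Q^+_{j,j+b}\|_{L^2}\le C_b$. Write $\Delta_j=U_{j+b}-U_j$. Compare (10) on $[k,k+B]$ with the sum of (10) over the short blocks $[j,j+b]$ inside it:

$$Q_{k,k+B}\le\sum_j\big(Q^+_{j,j+b}+|\Delta_j|^2\big)-2\sum_j\langle e_j-e_k,\Delta_j\rangle .$$

The first sum has $L^2$ norm at most $C_bB$. The second is a martingale sum, with second moment at most $C_b\sum_j\mathbb E|e_j-e_k|^2$. Sum over $k$ and apply Proposition 7 to both $y$ and $Y$. This proves (11).

*Step 3: the shift is usually bounded.* Let $\iota$ be independent of everything else and uniform on the multiples of $b$ in $[0,2N)$. By Proposition 7, the random elements

$$\big(\epsilon y_\iota,\ \sqrt\epsilon\,e_\iota,\ (S_R(y_\iota,Y_\iota))_{R\ge1}\big)\in\mathbb R^{2d}\times[0,\infty]^{\mathbb N}$$

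are tight. Pass to a subsequence that converges in law, and realize it with almost sure convergence by Skorokhod's theorem. For each $n$, the third component remains the same Borel function of the first two.

Apply Proposition 8 to each outcome. It shows that the limit $(S_R^\infty)$ of the third component satisfies $\sup_RS_R^\infty<\infty$ almost surely. So for each $\delta\in(0,1)$ there is $S<\infty$ with

$$\limsup_n\ \mathbb P\big(S_R(y_\iota,Y_\iota)\ge S\big)\le\delta\qquad\text{for every }R.\tag{12}$$

*Step 4: long blocks.* Choose a multiple $B$ of $b$ with $B\ge S^2/\delta$. Then choose $R\ge1/\delta$ so large that, for all $n$ and $k\in\mathcal I$, the event

$$p_j\in D_R(y_{k+B})\ \text{ and }\ P_j\in D_R(Y_{k+B})\qquad\text{for all }k\le j<k+B$$

has probability at least $1-\delta$. This is possible by the moment bounds for walks.

Call $k$ *good* if this event occurs and $S_R(y_{k+B},Y_{k+B})<S$. By (12), for large $n$ the expected number of $k\in\mathcal I$ that are not good is at most $5\delta N$.

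For a good $k$, write $\Pi=\Pi_{k+B}-\Pi_k$. The definition of $S_R$ gives $\langle e_{k+B},\Pi\rangle\ge-S|\Pi|-B/R$. Therefore

$$Q_{k,k+B}\le2S|\Pi|-|\Pi|^2+2B/R\le S^2+2B/R\le3\delta B.$$

For the other $k$, use (11) and the Cauchy–Schwarz inequality. Altogether,

$$\sum_{k\in\mathcal I}\mathbb EQ^+_{k,k+B}\le C_b\sqrt\delta\,BN.$$

One of the $B/b$ residue classes of $\mathcal I$ modulo $B$ thus contributes at most $C_b\sqrt\delta N$. List its elements as $k_0<\dots<k_{i_*-1}$, and put $k_{i_*}=k_{i_*-1}+B$.

*Step 5: summation.* Let $e_*=\max_i|e_{k_i}|$, and sum (10) along this grid. By (9), $\sum_i\mathbb E|U_{k_{i+1}}-U_{k_i}|^2\le4\eta N$. The Burkholder–Davis–Gundy inequality then gives

$$\mathbb Ee_*^2\le CB+C_b\sqrt\delta N+4\eta N+C\|e_*\|_{L^2}\sqrt{\eta N}.$$

Hence $\mathbb Ee_*^2\le CB+(C_b\sqrt\delta+C\eta)N$.

The maximum of $O(N)$ variables that are bounded in $L^4$ has second moment $O(\sqrt N)$. This controls both the oscillation of $e$ between grid points and $\max_k|x_k/\epsilon-y_k|$. Therefore

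$$\limsup_n\frac{\mathcal W_n^2}{\epsilon^2N}\le C_b\sqrt\delta+C\eta .$$

Let $\delta\to0$ and then $\eta\to0$. ∎

### B.3 Rigidity is necessary

**Proof of Theorem 1.** Theorem 2 gives (a)$\Rightarrow$(b). The sADMM satisfies Assumption III, so (b)$\Rightarrow$(c). Noises with equal covariance have the same SME, so (c)$\Rightarrow$(d).

Now suppose that a zoom $G$ violates (4). We show that (d) fails. Using $Ax$ as the variable, we may assume $A=I$. The sADMM then satisfies

$$z_k=z_{k-1}-\epsilon\big(f'(x_k,\xi_k)+\lambda_k\big),\qquad \lambda_k\in\partial g(z_k),\qquad |x_k-z_k|\le C\epsilon.\tag{13}$$

*Step 1: normalizing the zoom.* If $\psi(s,\cdot)-\psi(0,\cdot)$ were affine on $\operatorname{ri}\mathcal P$ for every $s$, then (5) would give (4). This difference is continuous on $\operatorname{ri}\mathcal P$, so for some $s$ it violates the midpoint identity. Hence there are $p\pm q\in\operatorname{ri}\mathcal P$ for which

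$$\tfrac12\psi(s,p+q)+\tfrac12\psi(s,p-q)-\psi(s,p)$$

is not constant in $s$. It is locally Lipschitz. So there is $s_0$ at which all three terms are differentiable and the total derivative is nonzero.

Replace $a_n$ by $a_n+s_0h_n$, and multiply $h_n$ and $\ell_n$ by $1-|s_0|$. Move the linear term $\langle p,\cdot\rangle$ from $g$ to the loss, which does not change $x_k$ or $z_k$. After adjusting $\ell_n$, we may assume that $0,\pm q\in\operatorname{ri}\mathcal P$ and that

$$\theta_j:=\partial_s\psi(0,jq)\ \text{ exists for }j=0,\pm1,\qquad \theta_0=0,\qquad \theta:=\tfrac12(\theta_1+\theta_{-1})\ne0.$$

Let $\pi$ be the orthogonal projection onto the span of $\mathcal P$, and let $\chi$ be the support function of $\mathcal P$. By (5), $G(y,s)=G(\pi y,s)$. Since $\pm q\in\operatorname{ri}\mathcal P$, there is $c_1>0$ with

$$\chi(y)\ge|\langle q,y\rangle|+2c_1|\pi y|.$$

Moreover, for each $\eta'>0$,

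$$|G(y,s)-\chi(y)|\le\eta'|\pi y|+C_{\eta'}\qquad(|s|\le1/2).\tag{14}$$

The upper bound on $G$ follows from (5) and $\psi(s,p)\le G(0,s)$. For the lower bound, let $0<t<1$. The set $t\overline{\mathcal P}$ lies in a polytope with vertices in $\mathcal P$. So $\psi$ is bounded below on $[-1/2,1/2]\times t\overline{\mathcal P}$, and $G\ge t\chi-C_t$.

Put

$$\mu_n=|h_n|/\epsilon_n\to\infty,\qquad \nu_n=\ell_n/|h_n|,\qquad \hat h_n=h_n/|h_n|,$$

and assume $\hat h_n\to\hat h$. The identity $G_n(t\hat h_n,0)=G_n(0,t/\mu_n)+t\nu_n$ shows that $G(t\hat h,0)=t\lim\nu_n$ for all real $t$. As $G(\cdot,0)$ is bounded below, $\nu_n\to0$. Then (14) gives $\pi\hat h=0$.

*Step 2: subgradients near the segment.* Choose $R_n\to\infty$ so slowly that $G_n-G\to0$ uniformly on $\{|y|\le R_n+1,\ |s|\le1/2\}$. Write points as $z=a_n+sh_n+\epsilon_ny$ with $y\perp h_n$, and put $u=\pi y$. For $\lambda\in\partial g(z)$ put

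$$\kappa=\mu_n(\langle\hat h_n,\lambda\rangle-\nu_n),$$

so that $(\lambda,\kappa)\in\partial G_n(y,s)$. The following hold for $|s|\le1/4$ and large $n$.

**(F1)** For all $y$, we have $|\kappa|\le C(1+|y|)$ and $\langle y,\lambda\rangle\ge c_1|u|-C-C|y|/R_n$.

The first bound follows from convexity in $s$. For the second, use $\langle y,\lambda\rangle\ge G_n(y,s)-G_n(0,s)$. Apply (14) when $|y|\le R_n$, and extend to larger $y$ by convexity along rays.

**(F2)** If $|y|\le R_n$, then $\lambda-\pi\lambda=o(1)$ uniformly, and $|\kappa|\le\eta'|u|+C_{\eta'}$ for every $\eta'>0$. There is also a constant $C_0\ge1$ such that, for such $y$ with $|u|>C_0$,

$$\langle u,\lambda\rangle\ge|\langle q,u\rangle|+\tfrac12c_1|u|.$$

The first claim holds because $G$ is constant along $\ker\pi$. The second follows from (14) and convexity in $s$. The third follows from (14) and $\langle u,\lambda\rangle\ge G_n(y,s)-G_n(y-u,s)$.

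**(F3)** Put $\eta=|\theta|/64$. There is $s_*\in(0,1/8)$ such that, for $j=0,\pm1$,

$$|y|\le R_n,\quad |u|\le C_0,\quad |s|\le2s_*,\quad |\lambda-jq|\le s_*\quad\Longrightarrow\quad|\kappa-\theta_j|\le\eta .$$

Otherwise there are counterexamples with $j$ fixed, $n\to\infty$, $s\to0$ and $\lambda\to jq$. By (F2) we may assume $u\to u_\infty$ and $\kappa\to\kappa_\infty$. The translates $G_n(y-u+\cdot,\cdot)$ converge to $G$ near $(u_\infty,0)$, so $(jq,\kappa_\infty)\in\partial G(u_\infty,0)$. Then $\kappa_\infty$ is a subgradient of $\psi(\cdot,jq)$ at $0$. It equals $\theta_j$, a contradiction.

*Step 3: the two experiments.* Put

$$\gamma=3C_0/s_*,\qquad t_*=s_*/(2|\theta|),\qquad \delta_n=R_n^{-1/2}.$$

Run the sADMM from $a_n$ with step size $\gamma\epsilon_n$ for $N=\lfloor t_*\mu_n^2/\gamma\rfloor$ steps. Use the convex mean loss

$$f_n(z)=-\nu_n\langle\hat h_n,z\rangle+\epsilon_n\delta_n\sqrt{1+|y|^2}.$$

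This is a test sequence. Each $f_n'$ is Lipschitz, $f_n'\to0$ uniformly, and $N\gamma\epsilon_n\le t_*|h_n|^2/\epsilon_n$ is bounded.

The noise is $-\xi q$, and $\xi$ has one of two laws:

- **Law 1:** $\xi=\pm1$, each with probability $1/2$.
- **Law 2:** $\xi=\pm\Lambda$, each with probability $1/(2\Lambda^2)$, and $\xi=0$ otherwise.

Both have mean zero and variance one. The constant $\Lambda>1$ is fixed in Step 5 and does not depend on $n$. Constants $C$ and $C_{\eta'}$ do not depend on $\Lambda$, while $C'$ and the $o(\cdot)$ terms may.

Let $(y_k,s_k)$ be the coordinates of $z_k$, and let $\perp$ denote projection onto $h_n^\perp$. Equation (13) becomes

$$s_k=s_{k-1}-\gamma\mu_n^{-2}\kappa_k+\gamma\mu_n^{-1}\xi_k\langle q,\hat h_n\rangle,\tag{15}$$

$$y_k+\gamma d_k=y_{k-1}+\gamma\xi_kq^\perp,\qquad d_k=\lambda_k^\perp+\frac{\delta_n\tilde y_k}{\sqrt{1+|\tilde y_k|^2}}.\tag{16}$$

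Here $\tilde y_k$ is the $y$-coordinate of $x_k$, so $|\tilde y_k-y_k|\le C$.

Let $\tau$ be the first $k$ with $|s_k|>s_*$, or $N$ if that comes sooner. The steps of $s_k$ are $O(\Lambda/\mu_n)$, so $|s_k|\le2s_*$ for $k\le\tau$ and large $n$. Unmarked sums below run over $1\le k\le\tau$.

*Step 4: confinement.* By (F1) and $1/R_n=o(\delta_n)$,

$$\langle y_k,d_k\rangle\ge c_1|u_k|+\tfrac12\delta_n|y_k|-C.$$

Squaring (16) gives

$$|y_k|^2+\gamma\big(2c_1|u_k|+\delta_n|y_k|\big)\le|y_{k-1}+\gamma\xi_kq^\perp|^2+C.\tag{17}$$

The event $\{k\le\tau\}$ is independent of $\xi_k$, and $\mathbb E\xi^2=1$. Summing and taking expectations yields

$$\mathbb E\sum|u_k|\le CN.\tag{18}$$

Next square (17). The left side becomes at least $|y_k|^4+2\gamma\delta_n|y_k|^3$. The right side has conditional mean at most $|y_{k-1}|^4+C'(1+|y_{k-1}|^2)$. Summing and using Young's inequality gives $\mathbb E\sum|y_k|^3\le C'N\delta_n^{-3}$. Hence

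$$\mathbb E\sum(1+|y_k|)\mathbf 1_{\{|y_k|>R_n\}}\le C'NR_n^{-1/2}=o(N).\tag{19}$$

*Step 5: the multiplier copies the noise.* Call step $k$ *exceptional* if $|y_k|>R_n$ or $|\xi_k|>1$. The expected number of exceptional steps is at most $N/\Lambda^2+o(N)$. At any other step, (16), (F2) and $\pi\hat h_n\to0$ give

$$u_k=u_{k-1}-\gamma(\lambda_k-\xi_kq)+o(1),\tag{20}$$

uniformly in $k$. If also $|u_k|>C_0$, take the inner product with $u_k/|u_k|$ and use (F2). This gives $|u_k|\le|u_{k-1}|-\gamma c_1/3$.

Consider $(|u_k|-C_0)^+$, which starts at zero. It rises by at most $C\Lambda$ at an exceptional step. At any other step it either falls by at least $\gamma c_1/3$ or ends at zero. So the number of steps with $|u_k|>C_0$ is at most $C\Lambda$ times the number of exceptional steps.

Call a step *regular* if it is not exceptional and $|u_{k-1}|,|u_k|\le C_0$. The expected number of irregular steps is at most $CN/\Lambda+o(N)$. At a regular step, (20) gives $|\lambda_k-\xi_kq|\le3C_0/\gamma=s_*$. Then (F3) gives $|\kappa_k-\theta_{\xi_k}|\le\eta$.

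Set $\theta_{\pm\Lambda}=0$. At irregular steps with $|y_k|\le R_n$, use (F2) and (18). At the remaining ones, use (F1) and (19). We obtain

$$\mathbb E\sum|\kappa_k-\theta_{\xi_k}|\le\big(\eta+C\eta'+C_{\eta'}/\Lambda+o(1)\big)N.$$

Choose $\eta'$ small and then $\Lambda$ large, so that this is at most $3\eta N$ for large $n$.

*Step 6: separation.* Let $\bar\theta=\mathbb E\theta_\xi$. It equals $\theta$ under Law 1 and $0$ under Law 2. The two martingales

$$\gamma\mu_n^{-2}\sum_{j\le k}(\theta_{\xi_j}-\bar\theta)\qquad\text{and}\qquad\gamma\mu_n^{-1}\langle q,\hat h_n\rangle\sum_{j\le k}\xi_j$$

have maxima over $k\le N$ that tend to zero in $L^2$. This follows from Doob's inequality, since $N=O(\mu_n^2)$ and $\langle q,\hat h_n\rangle\to0$. So (15) gives

$$\mathbb E\max_{k\le\tau}|s_k+\gamma\mu_n^{-2}k\bar\theta|\le4\eta t_*=s_*/32.$$

With probability at least $3/4$, this maximum is at most $s_*/8$. On that event $|s_k|\le5s_*/8$ throughout, so $\tau=N$. Moreover, $|s_N|\ge3s_*/8-o(1)$ under Law 1, while $|s_N|\le s_*/8$ under Law 2.

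Under any coupling of the two experiments, both events occur together with probability at least $1/2$. Since $|x_N-z_N|=o(|h_n|)$, the two laws of $x_N$ are at Wasserstein-1 distance at least $(s_*/8-o(1))|h_n|$. But $\gamma\epsilon_n\sqrt N\le\sqrt{\gamma t_*}\,|h_n|$, so (d) fails. ∎

### B.4 Rigid regularizers

**Proof of Theorem 4.** Up to a constant, every slice of a zoom is a limit

$$\lim_n\ [g(a_n+\epsilon_ny)-g(a_n)]/\epsilon_n\tag{21}$$

for some bounded sequence $a_n\in\operatorname{ran}A$. It suffices to show that each such limit equals $\chi(y-w)+\text{const}$, with $\chi$ positively homogeneous and $w\in\operatorname{ran}A$. Indeed, $\chi$ is then the support function of $\mathcal P$. By Lemma 5 it is the same for all slices, and (4) follows. We pass to subsequences freely.

(i) Assume that $a_n\to a$ and that one index $j_0$ attains the maximum at every $a_n$. Consider the affine maps $B_iz-b_i$ and $l_j-l_{j_0}$. For each such map $T$, we may assume that $T(a_n)/\epsilon_n$ either converges, or tends to infinity with a limiting direction.

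Stack the convergent maps into one affine map $\mathcal T$, with linear part $\mathcal T_0$. Then $\mathcal T(a)=0$, so $\mathcal T(a_n)/\epsilon_n$ lies in the closed subspace $\mathcal T_0(\operatorname{ran}A)$. Its limit is $-\mathcal T_0w$ for a single $w\in\operatorname{ran}A$.

In (21), the function $g_0$ and the divergent norms contribute linear functions, since these norms are $C^1$ away from zero. A convergent norm contributes $\|B_i(y-w)\|_{p_i}$ plus a constant. Divergent indices drop out of the maximum, and the others contribute a maximum of linear functions of $y-w$, plus a constant. The sum has the required form.

(ii) Take singular value decompositions $a_n/\epsilon_n=O_nD_n\widetilde O_n^\top$ with $O_n\to O$ and $\widetilde O_n\to\widetilde O$. Put $Y=O^\top y\widetilde O$. Assume that all singular values of $D_n$, and all gaps between them, converge in $[0,\infty]$. Group the divergent values into clusters $I$, with bounded gaps inside clusters and divergent gaps between them. The bounded values form a trailing rectangular block, indexed by $0$.

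Deleting the off-diagonal block $E$ of a symmetric $2\times2$ block matrix moves each ordered eigenvalue by at most $\|E\|^2/\mathrm{gap}$, where the gap is the distance between the spectra of the two diagonal blocks (Li and Li, 2005). Apply this repeatedly to

$$\begin{pmatrix}0&D_n+Y\\(D_n+Y)^\top&0\end{pmatrix},$$

written in an eigenbasis for $Y=0$. Up to $o(1)$, the singular values of $D_n+Y$ in cluster $I$ are the eigenvalues of $(D_n)_{II}+(Y_{II}+Y_{II}^\top)/2$. The remaining ones are the singular values of $(D_n+Y)_{00}$.

Subtract from each $(D_n)_{II}$ its first entry times the identity. This changes the weighted sum only by a constant, and the resulting diagonal matrix converges to some $D$. So (21) is a positively homogeneous function of $Y+D$, plus a constant. We may take $w=-OD\widetilde O^\top$, which lies in $\operatorname{ran}A$ because $A$ is onto. ∎
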